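# EXACT SIZE EXPONENTS OF POSITIVE-WEIGHT CONDITIONAL QUANTILE NETWORKS UNDER UNIFORM NOISE

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the conditional quantile network of Kulczycki and Schiøler can be compressed when the response is a function of $k$ explanatory variables plus uniform noise. The weights are positive, the gates are isotropic Gaussians, and every conditional quantile must have coverage error at most $\varepsilon$. The worst case is taken over regression functions with bounded first and second derivatives.

With one width for all neurons, the necessary and sufficient number of neurons has order $\varepsilon^{-(k+3)/2}$. If each neuron has its own width, shared by its sigmoid and its gate, the number is $\varepsilon^{-1}$ for $k=1$ and $\varepsilon^{-(k+2)/2}$ for $k\ge2$. If these two widths are independent, it is $\varepsilon^{-(k+1)/2}$. The last two results hold up to logarithmic factors. The lower bounds place no limit on the magnitude of the parameters.

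*Keywords:* neural networks, conditional quantile, mixtures of experts, compression, lower bounds.

## 1. Introduction

A quantile is the level below which a random quantity stays with a prescribed probability. When explanatory variables are observed, this level becomes a function of them. It is often wanted for all orders at once, for instance because the costs of overestimation and underestimation are not fixed in advance. The whole conditional distribution function must then be stored.

In paper (KULCZYCKI and SCHIØLER, 1999) a network for this purpose is derived from a kernel estimator. Each neuron multiplies a sigmoid in the response by a Gaussian gate in the explanatory variable. Consistency is proved for the version with a single width and one neuron per observation. A compressed version is then proposed, in which each neuron has its own width, used in both its sigmoid and its gate. It is tested on a regression with uniform noise. The number of neurons needed for a given accuracy is not determined there.

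Such networks are mixtures of experts. Approximation rates for these mixtures are obtained in works (JIANG and TANNER, 1999; MENDES and JIANG, 2011) for targets in an exponential family. Denseness is proved in paper (NGUYEN et al, 2020), and upper bounds for Gaussian gates on a grid are given in (HE et al, 2026). The closest work is (NORETS, 2010), which admits a support depending on the explanatory variables and compares several mixture models through upper bounds on the Kullback–Leibler error. To the author's knowledge, matching upper and lower bounds for the present network have not been available.

Such bounds are proved here, up to logarithmic factors, for positive weights and uniform noise. For $k\ge2$, individual widths save a factor $\varepsilon^{-1/2}$, and separating the two widths of a neuron saves the same factor again. The lower bounds do not come from counting parameters: apart from translations, the targets have metric entropy of order only $\varepsilon^{-k/2}$.

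Several ingredients are borrowed. The division of a cube into thin plates, and the exponent $(k+1)/2$ for piecewise constants on convex partitions, come from paper (DAVYDOV, 2012). Approximation by Gaussians of many widths is studied in (HANGELBROEK and RON, 2010), and the discretisation of mixtures by matching moments follows (GHOSAL and VAN DER VAART, 2001). Gates of unequal widths produce nonconvex cells, which are lifted to a paraboloid as in (BOISSONNAT and KARAVELAS, 2003). The main new step is Lemma 3. It is a version, valid at most points of that paraboloid, of the engulfing property of sections of convex functions; compare (CAFFARELLI and GUTIÉRREZ, 1996).

Section 2 introduces the model and the geometric tools. The networks and the main theorem are presented in Section 3. Section 4 treats the test problem of Kulczycki and Schiøler, and Section 5 concludes. The proof is given in the Appendix.

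## 2. Mathematical Preliminaries

Let $Q=[0,1]^k$, and let $\mathcal A_k$ consist of the functions $a\in C^2(Q)$ with $|\nabla a|\le2$ and with Hessian of operator norm at most 1. The response is $w=a(v)+e$, where $e$ is uniform on $[0,1]$ and independent of $v$. Its conditional distribution function is

$$F(d,v)=\min\{1,\max\{0,d-a(v)\}\}.\tag{1}$$

Suppose that each $P(\cdot,v)$ is a continuous, strictly increasing distribution function, and let $\hat q_p(v)$ be its quantile of order $p$. The *error* of $P$ on a set $X\subset Q$ is

$$\sup_{v\in X}\ \sup_{0<p<1}|F(\hat q_p(v),v)-p|=\sup_{v\in X}\ \sup_{d\in\mathbb R}|P(d,v)-F(d,v)|.\tag{2}$$

Unless stated otherwise, $X=Q$. An error of at most $\varepsilon\le1/20$ implies, for $d<d'$,

$$P(a(v),v)\le\varepsilon,\qquad P(a(v)+20\varepsilon,v)\ge17\varepsilon,\qquad P(d',v)-P(d,v)\le d'-d+2\varepsilon.\tag{3}$$

The lower bounds use the error assumption only through (3). These inequalities also hold if the conditional law is uniform on an interval that starts at $a(v)$ and has length between $1$ and $10/9$.

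Throughout, $c$ and $C$ are positive constants depending only on $k$, and they may change between occurrences. The number $\varepsilon$ is sufficiently small, and $L=(k+2)\ln(1/\varepsilon)$. The Lebesgue measure of a set $X$ is written $|X|$.

For $v\in\mathbb R^k$ put $\hat v=(v,|v|^2)$, and let $\Pi=\{(y,s)\in\mathbb R^{k+1}:s\ge|y|^2\}$. The height of a point $p=(y,s)$ above the tangent plane at $\hat v$ is

$$h_v(p)=s-2v\cdot y+|v|^2.\tag{4}$$

In particular $h_v(\hat y)=|v-y|^2$. If $K\subset\mathbb R^{k+1}$ is convex and $p\in K\cap\Pi$, then

$$\int_{\{v:\,\hat v\in K\}}h_v(p)\,\mathrm dv\le(k+1)|K|.\tag{5}$$

Indeed, the map $(v,t)\mapsto p+t(\hat v-p)$, for $0<t<1$ and $\hat v\in K\setminus\{p\}$, takes values in $K$. It is injective by strict convexity of $\Pi$, and its Jacobian has modulus $t^kh_v(p)$.

Two classical facts on a convex body $K\subset\mathbb R^{k+1}$ will be needed (SCHNEIDER, 2014). First, an affine function $u\ge0$ on $K$ satisfies

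$$\max_K u\le(k+2)\,u(\text{centroid of }K).\tag{6}$$

Second, by John's theorem, $K$ lies between an ellipsoid and its concentric $(k+1)$-fold enlargement.

## 3. Size of Neural Networks for Conditional Quantiles

Let $S(t)=1/(1+e^{-t})$. A network with $n$ neurons computes

$$P(d,v)=\sum_{i=1}^n\pi_i(v)\,S\Big(\frac{d-x_i}{\sigma_i}\Big),\tag{7}$$

$$\pi_i(v)=\frac{\gamma_i\exp(-|v-z_i|^2/\rho_i^2)}{\sum_{l=1}^n\gamma_l\exp(-|v-z_l|^2/\rho_l^2)}.\tag{8}$$

Here $x_i\in\mathbb R$, $z_i\in\mathbb R^k$ and $\gamma_i,\sigma_i,\rho_i>0$ are arbitrary. The numerator in (8) is called the *gate* of neuron $i$. Positivity of the weights $\gamma_i$ ensures that $P(\cdot,v)$ is a distribution function with unique quantiles.

Three nested classes will be compared.

1. In a *common-width* network, all $\sigma_i$ and $\rho_i$ equal one number. The kernel estimator (23) of (KULCZYCKI and SCHIØLER, 1999) is of this type.
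2. In a *tied* network, $\sigma_i=\rho_i$ for every $i$. This is the compressed network (32), (37) of that paper, with positive weights.
3. In a *free* network, the widths are unrestricted.

Let $N_{\rm com}(\varepsilon)$ be the least $n$ such that every $a\in\mathcal A_k$ admits a common-width network with at most $n$ neurons and error at most $\varepsilon$. Define $N_{\rm tied}(\varepsilon)$ and $N_{\rm free}(\varepsilon)$ in the same way.

**THEOREM 1** *For every $k\ge1$ there is a constant $C$ such that, for all sufficiently small $\varepsilon$,*

$$C^{-1}\varepsilon^{-(k+3)/2}\le N_{\rm com}(\varepsilon)\le C\varepsilon^{-(k+3)/2},\tag{9}$$

$$L^{-C}\varepsilon^{-\min\{k,\,(k+2)/2\}}\le N_{\rm tied}(\varepsilon)\le L^{C}\varepsilon^{-\min\{k,\,(k+2)/2\}},\tag{10}$$

$$L^{-C}\varepsilon^{-(k+1)/2}\le N_{\rm free}(\varepsilon)\le L^{C}\varepsilon^{-(k+1)/2}.\ \blacksquare\tag{11}$$

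The lower bounds cover all parameter values allowed in (7) and (8). They therefore hold for any amount of data and any training method that keeps the weights positive.

The exponents can be explained informally. Divide $Q$ into plates of thickness $\varepsilon$ and diameter $\delta$, nearly tangent to the level sets of $a$. There are about $\varepsilon^{-1}\delta^{1-k}$ of them. For $\delta=\sqrt\varepsilon$ the conditional law is almost constant on each plate. A free network reproduces this law with a few sigmoids, narrow near the ends of the support and wide in the middle. In a common-width network all sigmoids must be narrow, so each plate costs $1/\varepsilon$ neurons.

A tied network can use larger plates. It fills the middle of the support with $1/\varepsilon$ narrow neurons serving the whole plate. It follows the moving ends with slightly narrower neurons, whose influence has range $\varepsilon/\delta$. The total is about

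$$\varepsilon^{-2}\delta^{1-k}+\varepsilon^{-k}\delta^{k-1}.\tag{12}$$

For $k\ge2$ the minimum over $\delta\le1$ has order $\varepsilon^{-(k+2)/2}$. Most of the proof consists in showing that no other arrangement does substantially better, although a neuron may act on a curved or disconnected region.

## 4. Example

The test problem of (KULCZYCKI and SCHIØLER, 1999) is

$$w=\sin v+(0.1v^2+1)\,e,\qquad v\in[-5,5],\tag{13}$$

with $e$ uniform on $[-0.5,0.5]$. Its error is again measured by (2).

**COROLLARY 1** *For model (13), the least number of neurons giving error at most $\varepsilon$ has order $\varepsilon^{-2}$ for common-width networks. For tied networks and for free networks it lies between $L^{-C}\varepsilon^{-1}$ and $L^C\varepsilon^{-1}$.* ∎

To verify this, note that the support starts at $a(v)=\sin v-0.05v^2-0.5$. On $[-1,-0.5]$ this function is convex, $a'\ge1/2$, and the support has length between $1$ and $1.1$. Thus (3) holds there, and Parts A.3 and A.4 of the Appendix give the lower bounds. The common-width construction of Part A.2, applied on intervals of length $\varepsilon$, uses $O(\varepsilon^{-2})$ neurons. The tied construction for $k=1$ in that part covers (13) directly.

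On this problem, therefore, the individual widths proposed by Kulczycki and Schiøler reduce the required size to about its square root, and separating the two widths does not lower the exponent further.

## 5. Conclusion

For positive weights and uniform noise, the worst-case size exponents of the three networks have been found in every dimension. Using one width in both factors of a neuron costs at most logarithmic factors for a single explanatory variable. For two or more, it costs a factor $\varepsilon^{-1/2}$, up to logarithms.

The powers of the logarithm in (10) and (11) have not been determined. Signed weights, anisotropic gates and averaged errors are not covered. The difficult regression function depends on $\varepsilon$ in (10) for $k\ge3$ and in (11) for $k\ge2$, so particular smooth functions may need fewer neurons. The upper bounds establish existence only. They use very unequal weights and gate centres far outside $Q$, and it remains open whether training can find networks of these sizes.

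## Appendix

*(Proof of Theorem 1)*

### A.1. Two Constructions

**LEMMA 1** *Let a compact set $X\subset Q$ be cut by parallel hyperplanes into finitely many closed pieces $X_\alpha$. Suppose that each piece has a network with error less than $\eta$ on it. Then these networks can be merged, without changing any width or adding any neuron, into one with error less than $\eta$ on $X$.*

*Proof.* Choose affine functions $u_\alpha$ such that $X_\alpha$ is the part of $X$ where $u_\alpha$ is largest. Multiply the gates of network $\alpha$ by $e^{Tu_\alpha}$. This changes only their centres and weights.

The merged output is a convex combination of the original outputs. By continuity, there is $\eta'<\eta$ such that network $\alpha$ has error at most $\eta'$ on a neighbourhood of $X_\alpha$. Outside this neighbourhood its coefficient tends to zero uniformly as $T\to\infty$. ∎

Let $\phi$ be a density on $\mathbb R^m$ which is a product of factors $S'(t)$ and $\pi^{-1/2}e^{-t^2}$. Write $\phi_r=r^{-m}\phi(\cdot/r)$. The constants in the next lemma depend only on $m$.

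**LEMMA 2** *Let $\Delta:\mathbb R^m\to\mathbb R$ be 1-Lipschitz, let $X$ be bounded, let $M\ge1$ be an integer, and put $r_j=2^jr_0$ for $0\le j\le J$. Let $N_j$ count the cubes of the grid of mesh $r_j$ which are within distance $Mr_j$ of $X$ and which, if $j<J$, meet $\{0\le\Delta\le3Mr_j\}$.*

*Then there is a positive combination $f$ of at most $CM^m\sum_jN_j$ translates of the $\phi_{r_j}$, centred in $\{\Delta\ge0\}$, such that on $X$*

$$\mathbf 1_{\{\Delta\ge2Mr_0\}}-\eta\le f\le\mathbf 1_{\{\Delta>0\}}+\eta,\qquad\eta=C(J+1)e^{-cM}.\tag{14}$$

*Proof.* One has $\phi_2=\phi*\nu$ for a probability density $\nu$ with exponential tails. This is clear for Gaussian factors. For logistic factors, the ratio of the characteristic functions is $1/\cosh\pi t$, which corresponds to the density $1/(2\pi\cosh(x/2))$.

Put $\chi_j=\mathbf 1_{\{\Delta\ge Mr_j\}}$. The function $\phi_{r_0}*\chi_0$ satisfies (14), and by telescoping

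$$\phi_{r_0}*\chi_0=\sum_{j=0}^J\phi_{r_j}*g_j,\qquad g_j=\chi_j-\nu_{r_j}*\chi_{j+1}\ \ (j<J),\qquad g_J=\chi_J.$$

For $j<J$ one has $0\le g_j\le1$ on the layer $\{Mr_j\le\Delta\le3Mr_j\}$, and $|g_j|\le Ce^{-cM}$ elsewhere. Restrict these $g_j$ to their layers, and all $g_j$ to the counted cubes. Each convolution changes on $X$ by at most $Ce^{-cM}$.

On each counted cube, Carathéodory's theorem replaces $g_j(y)\,\mathrm dy$ by a positive measure with at most $CM^m$ atoms in its support and the same moments of degree at most $M$ in each variable. To estimate the effect, rescale to $r_j=1$ and let $y_0$ be the centre of the cube. The function $y\mapsto\phi(x-y)$ is holomorphic and bounded by $Ce^{-c|x-y_0|}$ in the unit polydisc about $y_0$. Its Taylor remainder on the cube is therefore at most $C2^{-M}e^{-c|x-y_0|}$. Summing over cubes and scales proves (14). ∎

In the applications $J\le CL$, and $M$ of order $L$ is chosen so that $\eta\le\varepsilon^2$.

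### A.2. Upper Bounds

It suffices to attain error $C\varepsilon$ in (9) and error $CL\varepsilon$ in (10) and (11), since $\varepsilon$ can then be rescaled.

*Tied networks, $k=1$.* More generally, let the conditional law be uniform on $[a(v),a^+(v)]$ for $v$ in a compact interval $I$. Assume that $a$ and $a^+$ are Lipschitz and $a^+-a\ge1$, and extend both as constants outside $I$. Constants may here depend on these data.

Apply Lemma 2 with

$$\phi(w,v)=S'(w)\pi^{-1/2}e^{-v^2},\qquad\Delta(w,v)=c\min\{w-a(v),\,a^+(v)-w\}.$$

Take $r_0=\varepsilon$, $r_J\in[1,2)$ and $X=[-w_0,w_0]\times I$, where $w_0$ exceeds $\max|a|$ and $\max|a^+|$. Then $N_j\le CM^2/r_j$, so $f$ has at most $L^C/\varepsilon$ terms.

Since $1-S(t)\le2S'(t)$ for $t\ge0$, the integral of $f(\cdot,v)$ outside $[-w_0,w_0]$ is at most $4f(w_0,v)+4f(-w_0,v)\le8\eta$. Hence

$$\int|f(w,v)-\mathbf 1_{[a(v),a^+(v)]}(w)|\,\mathrm dw\le CL\varepsilon\qquad(v\in I).$$

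The quotient $\int_{-\infty}^df\,\mathrm dw\big/\int_{\mathbb R}f\,\mathrm dw$ is a tied network, and its error is at most $CL\varepsilon$.

If the variable $v$ is omitted, then $N_j\le CM$. Thus a fixed uniform distribution function is within $CL\varepsilon$ of a convex combination of $L^C$ sigmoids.

*Plates.* Let $\sqrt\varepsilon\le\delta\le1$. Divide $Q$ into equal cubes of side between $\delta/2$ and $\delta$. Cut each cube by hyperplanes $\varepsilon$ apart, orthogonal to the gradient of $a$ at its centre, or in any direction if that gradient vanishes. This gives at most $C\varepsilon^{-1}\delta^{1-k}$ plates. On each plate,

$$|a-\tilde a|\le2\varepsilon\quad\text{for some }k\delta\text{-Lipschitz function }\tilde a\text{ on }\mathbb R^k.\tag{15}$$

Namely, $\tilde a$ is a constant plus the first-order Taylor remainder, extended outside the cube. By repeated use of Lemma 1, the plates may be treated separately.

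*Common-width and free networks.* Take $\delta=\sqrt\varepsilon$. There are $O(\varepsilon^{-(k+1)/2})$ plates, and $a$ varies by $O(\varepsilon)$ on each. Give all neurons of a plate the same gate, of width $\varepsilon$.

For (9), use $\lceil1/\varepsilon\rceil$ sigmoids of width $\varepsilon$, equally spaced over the support of the law at one point of the plate. The error is $O(\varepsilon)$ because $F$ is 1-Lipschitz in $d$ and the logistic law has a finite first moment. For (11), use the $L^C$ sigmoids obtained above, with their weights.

*Tied networks, $k\ge2$.* Take $\delta=\varepsilon^{(k-2)/(2k-2)}$. Then there are $O(\varepsilon^{-k/2})$ plates, and $(\delta^2/\varepsilon)^{k-1}=1/\varepsilon$.

Fix a plate $X$. Consider the $O(1/\varepsilon)$ levels $x\in\varepsilon\mathbb Z$ between $\min_X\tilde a$ and $1+\max_X\tilde a$. For each level apply Lemma 2 to the Gaussian on $\mathbb R^k$, with

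$$\Delta_x(v)=\frac{\min\{x-\tilde a(v),\,\tilde a(v)+1-x\}}{k\delta},\qquad r_0=\varepsilon/\delta,\qquad r_J\in[\delta,2\delta).$$

Call the result $f_x$.

At most $CM^k(\delta/r_j)^{k-1}$ cubes of mesh $r_j$ are within distance $Mr_j$ of $X$. For $j<J$, each is counted for at most $CMr_j\delta/\varepsilon$ levels. The product of these two bounds is largest at $j=0$, where it equals $CM^{k+1}/\varepsilon$. The scale $J$ contributes $CM^k$ cubes per level. So all the $f_x$ together have at most $L^C/\varepsilon$ terms.

Multiply every term by $\exp(-\varepsilon^{-4}|v|^2)$. This factor cancels in (8), but it turns each term into a gate of width at most $\varepsilon^2$. Attach to each gate coming from $f_x$ a sigmoid of the same width, centred at $x$. By (14) and (15), uniformly in $d$ and in $v\in X$,

$$\varepsilon\sum_{x\le d}f_x(v)=F(d,v)+O(L\varepsilon).$$

Each sigmoid is within $\varepsilon$ of a unit step when $|d-x|\ge\varepsilon$. This tied network therefore has error $O(L\varepsilon)$ on $X$. The total size is at most $L^C\varepsilon^{-k/2-1}$, which completes the upper bounds.

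### A.3. Lower Bound for a Common Width

From now on the network satisfies (3). The last inequality in (3), applied to the interval $[x_i-\sigma_i,x_i+\sigma_i]$, gives for every network

$$\pi_i(v)\le C(\sigma_i+\varepsilon)\qquad(v\in Q).\tag{16}$$

Suppose that all widths equal $r$. Since $S(t+u)\le e^uS(t)$ for $u\ge0$, the first two inequalities in (3) give $17\le e^{20\varepsilon/r}$. Hence $r\le20\varepsilon$ and $\pi_i\le C\varepsilon$.

Take $a(v)=v_1+|v|^2/(2k)$, a convex member of $\mathcal A_k$. Every ratio $\pi_l/\pi_i$ is the exponential of an affine function. Thus $\pi_i$ is log-concave, and

$$K=\{v\in Q:\pi_i(v)\ge\tfrac12\max_Q\pi_i\}$$

is convex.

The function $a$ varies by at most $40\varepsilon$ on $K$. Otherwise choose $v',v''\in K$ with $a(v'')-a(v')>40\varepsilon$, and let $\bar v$ be their midpoint. By convexity, $a(\bar v)+20\varepsilon\le a(v'')$. Put

$$m(v)=P(a(\bar v)+20\varepsilon,v)-P(a(\bar v),v).$$

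By (3), $m(\bar v)\ge16\varepsilon$, $m(v')\le22\varepsilon$ and $m(v'')\le\varepsilon$. But $m/\pi_i$ is a positive sum of exponentials of affine functions, so it is log-convex. This gives $m(\bar v)^2\le4m(v')m(v'')$, a contradiction.

Strong convexity of $a$ now gives $\operatorname{diam}K\le C\sqrt\varepsilon$. Since $\partial_1a\ge1$, the sections of $K$ parallel to the first axis have length at most $40\varepsilon$. Therefore $|K|\le C\varepsilon^{(k+1)/2}$.

By log-concavity, the set $\{\pi_i\ge2^{-j}\max\pi_i\}$ lies in the $j$-fold enlargement of $K$ about a maximum point. Hence

$$\int_Q\pi_i\le C|K|\max_Q\pi_i\le C\varepsilon^{(k+3)/2}.$$

These integrals sum to 1, which proves (9).

### A.4. Edge Neurons and the Case $k=1$

The exponents in (10) and (11) do not exceed $k$, so assume henceforth that $n\le\varepsilon^{-k}$. On $\mathbb R^{k+1}$ define

$$\ell_i(y,s)=\ln\gamma_i-\frac{s-2z_i\cdot y+|z_i|^2}{\rho_i^2},\qquad\Psi=\max_i\ell_i.$$

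Each $\ell_i$ is affine, and the gate of neuron $i$ is $e^{\ell_i(\hat v)}$.

Call neuron $i$ *active* at $v$ if $\ell_i(\hat v)\ge\Psi(\hat v)-L$. An active neuron has $\pi_i(v)\ge e^{-2L}$. The inactive ones have total weight at most $ne^{-L}\le\varepsilon^2$.

An *edge neuron* at $v$ is an active neuron with $\sigma_i\le20\varepsilon$ and $a(v)\le x_i\le a(v)+40L\varepsilon$. For every $v\in Q$,

$$\sum_{i\text{ edge neuron at }v}\pi_i(v)\,S\Big(\frac{a(v)+20\varepsilon-x_i}{\sigma_i}\Big)\ge12\varepsilon.\tag{17}$$

Indeed, the sum over all neurons is at least $17\varepsilon$. If $\sigma_i>20\varepsilon$ or $x_i<a(v)$, the sigmoid grows by a factor of at most 3 between $a(v)$ and $a(v)+20\varepsilon$. By (3), such neurons contribute at most $3\varepsilon$. Those with $\sigma_i\le20\varepsilon$ and $x_i>a(v)+40L\varepsilon$ contribute at most $e^{-L}$, and the inactive ones at most $\varepsilon^2$.

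In particular, every $v$ has an edge neuron. If the range of $a$ contains an interval of fixed length, this forces $n\ge c/(L\varepsilon)$. Thus (10) and (11) hold for $k=1$. In the rest of the proof $k\ge2$.

### A.5. Comparison of Gates

Put $R=3k$. For a cube $B$ with centre $v_0$ and side $r$, define

$$U=\{p\in\Pi:h_{v_0}(p)\le R^2r^2\},\qquad K_i=\{p\in U:\Psi(p)-\ell_i(p)\le2L\}.$$

These sets are convex. Call neuron $i$ *deep in $B$* if $K_i$ contains a point with $h_{v_0}=R^2r^2$.

**LEMMA 3** *There is a Borel set $G_B\subset B$ with $|G_B|\ge0.9|B|$ and the following property. If $v\in G_B$, the neurons $i$ and $j$ are deep in $B$, and $\hat v\in K_i\cap K_j$, then*

$$|\ell_i-\ell_j|\le CL^2\quad\text{throughout }K_j.\tag{18}$$

*Proof.* Only the affinity of the $\ell_i$ and the bound $\ln n\le L$ are used. Similarities of $\mathbb R^k$ lift to affine maps preserving $\Pi$, so assume $v_0=0$ and $r=1$. Assume also that some neuron is deep. The proof replaces the deep neurons by a sparse family of representatives, and compares these by an integration by parts.

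For $m\ge1$ let $K_i(m)=\{p\in U:\Psi-\ell_i\le2mL\}$. For a deep neuron fix $o_i\in K_i$ with last coordinate $R^2$. Convexity gives $o_i+(K_i(m)-o_i)/m\subset K_i(2)$. As $K_i(m)=U$ for large $m$, the set $K_i(2)$ has interior points. Moreover, for every affine $u$,

$$|K_i(m)|\le m^{k+1}|K_i(2)|,\qquad\max_{K_i(m)}|u|\le2m\max_{K_i(2)}|u|.\tag{19}$$

Let $K_i^\circ$ be $K_i(2)$ contracted by the factor $1/2$ about its centroid. The function $4L+\ell_j-\ell_l$ is nonnegative on $K_j(2)$, so its value at any point of $K_j^\circ$ is at least half its value at the centroid. By (6), for deep $j$ and any $l$,

$$\max_{K_j(2)}|\ell_j-\ell_l|\le C\big(L+|(\ell_j-\ell_l)(p)|\big)\qquad(p\in K_j^\circ).\tag{20}$$

Let $p_j=(y_j,s_j)\in K_j^\circ$ be the midpoint of $o_j$ and the centroid. Then $s_j\ge R^2/2$. Since $h_v(y,s)\ge(\sqrt s-|v|)^2$ on $\Pi$, both $h_v(p_j)$ and $h_v(o_j)$ lie in $[1,C]$ for $v\in2B$.

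Choose a maximal family $\mathcal N$ of deep neurons whose sets $K_i^\circ$ are disjoint. Every deep $i$ has a representative $i'\in\mathcal N$ such that $K_i^\circ$ meets $K_{i'}^\circ$. At a common point $|\ell_i-\ell_{i'}|\le4L$, so (20) yields

$$|\ell_i-\ell_{i'}|\le CL\ \text{ on }K_i(2)\cup K_{i'}(2),\qquad K_i\subset K_{i'}(C).\tag{21}$$

Define

$$Z(v)=\sum_{l\in\mathcal N}e^{(\ell_l-\Psi)(\hat v)/L},\qquad\omega_j(v)=\frac{e^{\ell_j(\hat v)/L}}{\sum_{l\in\mathcal N}e^{\ell_l(\hat v)/L}}\quad(j\in\mathcal N).$$

By (5) with $p=o_l$, by (19) and by disjointness,

$$\int_BZ\le C\sum_{l\in\mathcal N}\sum_{m\ge1}e^{-2(m-1)}|K_l(m)|\le C\sum_{l\in\mathcal N}|K_l^\circ|\le C.\tag{22}$$

Put $\xi_j(v)=(y_j-v)/h_v(p_j)$. Every affine $u$ satisfies

$$\frac{u(p_j)-u(\hat v)}{h_v(p_j)}=\xi_j(v)\cdot\nabla_v[u(\hat v)]+\partial_su.$$

Apply this to $u=\ell_j-\ell_l$, multiply by $\omega_j\omega_l$ and sum over $j,l\in\mathcal N$. The terms $\partial_su$ cancel by antisymmetry, leaving

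$$\sum_{j,l}\omega_j\omega_l\,\frac{(\ell_j-\ell_l)(p_j)-(\ell_j-\ell_l)(\hat v)}{h_v(p_j)}=L\sum_j\xi_j\cdot\nabla\omega_j.\tag{23}$$

Integrate (23) against a fixed smooth function $\chi\ge0$, supported in $2B$ and equal to 1 on $B$. Since $|\operatorname{div}(\chi\xi_j)|\le C$ and $\sum_j\omega_j=1$, the right side contributes at most $CL$. On the left, $(\ell_j-\ell_l)(p_j)\ge-4L$, and

$$\sum_{j,l}\omega_j\omega_l\,|(\ell_j-\ell_l)(\hat v)|\le2L\sum_j\omega_j\ln(1/\omega_j)\le2L^2.$$

Consequently

$$\int_BY\le CL^2,\qquad\text{where }Y=\sum_{j,l}\omega_j\omega_l\,|(\ell_j-\ell_l)(p_j)|.\tag{24}$$

By (22), (24) and Markov's inequality, the set $G_B=\{v\in B:Z\le C,\ Y\le CL^2\}$ has measure at least $0.9$ for a suitable $C$.

Let $v,i,j$ be as in the statement. By (21) and the bound on $Z$, both $\omega_{i'}(v)$ and $\omega_{j'}(v)$ are at least $c$. The bound on $Y$ and (20) then give $|\ell_{i'}-\ell_{j'}|\le CL^2$ on $K_{j'}(2)$. By (19) and (21), it follows that $|\ell_{i'}-\ell_j|\le CL^2$ on $K_j$. In particular $K_j\subset K_{i'}(CL)$. A second use of (19) and (21) gives $|\ell_i-\ell_{i'}|\le CL^2$ on $K_j$, and (18) follows. ∎

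### A.6. A Difficult Regression Function

For $0<\delta\le1$ put

$$a_\delta(v)=v_1+\delta^2g(v/\delta),\qquad g(y)=\sum_{m=1}^k3^{-m}\cos y_m.\tag{25}$$

Then $a_\delta\in\mathcal A_k$ and $\partial_1a_\delta\ge2/3$. The next lemma says that no nearly straight arc of length $\delta$ follows the level sets of $a_\delta$.

**LEMMA 4** *There are $\kappa_0>0$ and an integer $N\ge1$, depending only on $k$, with the following property. Let $\Gamma$ be a segment or circular arc of length $\delta$ and curvature at most $\kappa_0/\delta$. Let $T\subset\mathbb R$ be a Borel set with $|T|\le\mu\delta^2$. Then the part of $\Gamma$ where $a_\delta\in T$ has length at most $C\mu^{1/(2N)}\delta$.*

*Proof.* The function $g$ is nonconstant on every line. Indeed, in its restriction to a line, the terms of highest frequency have distinct amplitudes $3^{-m}$ and cannot cancel.

Consider the curves

$$\gamma(t)=y+u\,\frac{\sin\kappa t}{\kappa}+u'\,\frac{1-\cos\kappa t}{\kappa},$$

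where $u,u'$ are orthonormal and $0\le\kappa\le\kappa_0$. The case $\kappa=0$ is understood as a limit. Associate with them the entire functions

$$\varphi(t)=\alpha_1\cos\kappa t+\alpha_2\frac{\sin\kappa t}{\kappa}+\alpha_3\,(g\circ\gamma)'(t),\qquad\alpha_1^2+\alpha_2^2+\alpha_3^2=1.$$

Since $g$ is periodic, this family is compact under locally uniform convergence.

For $\kappa=0$ no member vanishes identically, because a bounded nonconstant function is not a polynomial. By compactness, the same holds for all $\kappa\le\kappa_0$ if $\kappa_0$ is small.

Given a member, choose a circle about 0, of radius between 2 and 3, on which it has no zeros. By Rouché's theorem, nearby members have the same number of zeros $t_j$ inside. The minimum principle gives $|\varphi(t)|\ge c\prod_j|t-t_j|$ there. A finite cover of the family provides $N$ such that every member has at most $N$ zeros in $[0,1]$, and

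$$|\{t\in[0,1]:|\varphi(t)|\le\tau\}|\le C\tau^{1/N}\qquad(\tau>0).$$

Parametrise $\Gamma$ as $\delta\gamma(t)$, $0\le t\le1$, and put $f(t)=\delta^{-2}a_\delta(\delta\gamma(t))$. Then $f'=\varphi/\alpha_3$ for a member with $0<\alpha_3\le1$. So $f$ has at most $N+1$ intervals of monotonicity, and

$$|\{t\in[0,1]:\delta^2f(t)\in T\}|\le C\tau^{1/N}+(N+1)\mu/\tau.$$

It remains to take $\tau=\sqrt\mu$. ∎

### A.7. Lower Bounds for $k\ge2$

Put $b=2k+3+6N$, let $L^b\sqrt\varepsilon\le\delta\le1$, and take $a=a_\delta$. It will be shown that

$$n\ge L^{-C}\min\{\varepsilon^{-k}\delta^{k-1},\ \varepsilon^{-\lambda}\delta^{1-k}\},\tag{26}$$

where $\lambda=1$ for free networks and $\lambda=2$ for tied networks. The choice $\delta=L^b\sqrt\varepsilon$ then gives (11), and $\delta=\varepsilon^{(k-2)/(2k-2)}$ gives (10).

**Step 1. A large set on which Lemma 3 applies.** Partition $Q$ into cubes in two ways, with sides

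$$r_1=\lceil1/(L^2\varepsilon)\rceil^{-1},\qquad r_2=\lceil\delta/(L^b\varepsilon)\rceil^{-1}.$$

Then $r_1\le r_2\le\sqrt\varepsilon$.

Let $A_i\subset Q$ be the set where neuron $i$ is active. Call the neuron *large* if $\operatorname{diam}A_i\ge2Rr_2$, and *small* otherwise. A large neuron active at $v\in B$ is deep in $B$, for a cube $B$ of either partition. Indeed, $A_i$ contains a point $y$ at distance at least $Rr_2$ from the centre of $B$, and $\Psi-\ell_i\le L$ on the segment from $\hat v$ to $\hat y$.

Since $\partial_1a\ge2/3$, a small neuron is an edge neuron on a set of measure at most $CL\varepsilon r_2^{k-1}$. If $n$ times this bound exceeds $0.1$, then $n\ge L^{-C}\varepsilon^{-k}\delta^{k-1}$ and (26) holds. Assume therefore that

$$CnL\varepsilon r_2^{k-1}\le0.1.\tag{27}$$

Let $G$ consist of the points at which all edge neurons are large, and which belong to $G_B$ for their cube $B$ in each partition. Then $|G|\ge0.7$.

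For large $j$ define on $\mathbb R^{k+1}$ the log-concave functions

$$\tilde\pi_j=e^{\ell_j}\Big/\sum_{l\text{ large}}e^{\ell_l}.$$

By (17), at $v\in G$ the large neurons have total weight at least $12\varepsilon$. Hence the values $\tilde\pi_j(\hat v)$ of the active large neurons sum to at least $1-\varepsilon$.

**Step 2. The effect of tying.** Suppose in this step that the network is tied. Then no neuron active at a point $v\in G$ has width $\rho_j\ge Rr_1$.

To see this, let $B$ be the cube of side $r_1$ containing $v$, with centre $v_0$. Put $p=\hat v+(0,t)$, where $t=R^2r_1^2-|v-v_0|^2\in[r_1^2,R^2r_1^2]$. All $\ell_l$ decrease in the last coordinate, so $\Psi(p)\le\Psi(\hat v)$. If $j$ is active at $v$ and $\rho_j\ge Rr_1$, then $\ell_j(p)\ge\ell_j(\hat v)-1$. Thus $p\in K_j$, and $j$ is deep in $B$.

An edge neuron $i$ at $v$ is also deep in $B$, and $\rho_i=\sigma_i\le20\varepsilon$. Between $\hat v$ and $p$, the difference $\ell_j-\ell_i$ changes by

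$$t(\rho_i^{-2}-\rho_j^{-2})\ge cL^4.$$

This contradicts (18).

By (16), every active neuron now has $\pi_j\le Cr_1$ on $G$. By (27), the total weight of the small active neurons has integral over $G$ at most $Cnr_1r_2^k\le CLr_2$, which tends to zero. Remove from $G$ a set of measure at most $0.1$ so that the large neurons have total weight at least $1/2$ at each remaining point.

For both types of network one now has $|G|\ge0.6$ and, for large $j$,

$$\tilde\pi_j(\hat v)\le W\quad(v\in G\cap A_j),\qquad W=\begin{cases}1&\text{for a free network,}\\ CL^2\varepsilon&\text{for a tied network.}\end{cases}\tag{28}$$

**Step 3. A large neuron locally serves few levels of $a$.** For each large $j$, split $G\cap A_j$ into at most $CL^2$ Borel sets $E$, on each of which both $\pi_j(v)$ and $\tilde\pi_j(\hat v)$ vary by a factor of at most 2.

Fix such a set $E$ and a cube $B$ of side $r_2$ that meets it. By John's theorem, $K_j$ can be split into $CL^{2k+2}$ parts such that any affine function obeying the bound (18) varies by at most 1 on each part.

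Suppose that $v,y\in E\cap B$ have lifts in the same part. For every edge neuron $i$ at $v$, Lemma 3 gives

$$\frac{\pi_i(y)}{\pi_i(v)}=\frac{\pi_j(y)}{\pi_j(v)}\exp\big[(\ell_i-\ell_j)(\hat y)-(\ell_i-\ell_j)(\hat v)\big]\ge\frac16.$$

By (17), $P(a(v)+20\varepsilon,y)\ge2\varepsilon$. So (3) forces $a(y)<a(v)+20\varepsilon$, and the same holds with $v$ and $y$ exchanged. Thus $a(E\cap B)$ is covered by $CL^{2k+2}$ intervals of length $20\varepsilon$.

A curve $\Gamma$ of length $t$ meets at most $C(t/r_2+1)$ of the cubes. Therefore $a(E\cap\Gamma)$ is covered by intervals of total length at most

$$\theta\,(t+r_2),\qquad\text{where }\theta=CL^{2k+2}\varepsilon/r_2\le CL^{-6N-1}\delta.\tag{29}$$

**Step 4. Selection of one set.** For a nonempty set $E$ belonging to neuron $j$, let $D_E$ be its diameter and $w_E$ the infimum of $\tilde\pi_j(\hat v)$ over $E$. Let $H_E$ be the closed convex hull of $\{\hat v:v\in E\}$.

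Steps 1 and 2 give $\sum_Ew_E|E|\ge1/4$. By (28), discarding the sets with $|E|<c/(nL^2W)$ leaves this sum at least $1/8$. The remaining diameters fall into at most $CL$ dyadic ranges.

By log-concavity, $\tilde\pi_j\ge w_E$ on $H_E$. Hence $\sum_Ew_E\mathbf 1_{H_E}\le CL^2$. Also,

$$H_E\subset\{(y,s):y\in Q,\ 0\le s-|y|^2\le D_E^2\},$$

because $s-|y|^2$ is the variance of a probability measure on the closure of $E$. Integrating separately for each dyadic range of diameters gives $\sum_Ew_E|H_E|/D_E^2\le CL^3$. So one set $E$, with hull $H$ and diameter $D$, satisfies

$$|E|\ge\frac{c}{nL^2W},\qquad|H|\le CL^3D^2|E|.\tag{30}$$

**Step 5. The selected set has small measure.** It remains to prove that

$$|E|\le CL^{2k+2}\varepsilon\delta^{k-1}.\tag{31}$$

Choose $v',v''$ in the closure of $E$ with $|v'-v''|=D$. By John's theorem there is a parallelepiped $H^*\supset H+(H-H)$ with $|H^*|\le C|H|$. Put $E^*=\{v\in\mathbb R^k:\hat v\in H^*\}$. This set contains $E$ and meets every line in at most $C$ intervals.

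Apply (5) to $H^*$ with the lifts of $v'$ and $v''$ in the role of $p$. Since $|v-v'|^2+|v-v''|^2\ge D^2/2$, formula (30) gives

$$|E^*|\le CL^3|E|.\tag{32}$$

Let $C_1$ be a large constant, fixed below. Let $E'$ be the part of $E$ at distance at least $C_1\delta$ from both $v'$ and $v''$. Apply (29) to the intervals in which $E^*$ meets the lines parallel to the first axis that pass within $C_1\delta$ of $v'$ or $v''$. As $\partial_1a\ge2/3$,

$$|E\setminus E'|\le C\theta\big(|E^*|+r_2\delta^{k-1}\big)\le\tfrac14|E|+CL^{2k+2}\varepsilon\delta^{k-1}.$$

Thus (31) holds unless $|E'|\ge|E|/2$. Suppose the latter. It will be shown that $E$ then occupies too much of some circular arc.

Define

$$\Phi_t(v)=\frac{v+\alpha v'+\beta v''}{1+\alpha+\beta},\qquad\alpha=(e^{-t}-1)\frac{|v-v''|^2}{D^2},\qquad\beta=(e^{t}-1)\frac{|v-v'|^2}{D^2}.\tag{33}$$

One has $\alpha|v-v'|^2+\beta|v-v''|^2+\alpha\beta D^2=0$. This identity says that the lift of $\Phi_t(v)$ is the same affine combination of the lifts of $v,v',v''$.

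Under inversion about $v''$, the map $\Phi_t$ becomes dilation by $e^t$ about the image of $v'$. So the $\Phi_t$ form a group of Möbius maps, whose orbits lie on circles or lines through $v'$ and $v''$. The speed of the orbit $t\mapsto\Phi_t(v)$ is

$$\frac{|v-v'|\,|v-v''|}{D\,(1+\alpha+\beta)}.\tag{34}$$

All points of $E$ are within distance $D$ of $v'$ and $v''$. By scaling and compactness there is $t_0>0$, depending only on $k$, such that for $v\in E$ and $|t|\le t_0$ one has $|\alpha|+|\beta|\le1/4$ and the Jacobian of $\Phi_t$ is at least $1/2$. For such $v$ and $t$, the lift of $\Phi_t(v)$ lies in $H+(H-H)$. Hence

$$\Phi_t(E')\subset E^*,\qquad|\Phi_t(E')|\ge|E|/4.$$

By (32) and Fubini's theorem, some point belongs to $\Phi_t(E')$ for a set of times $t\in[0,t_0]$ of measure at least $cL^{-3}$. By the group property, there is therefore $v\in E'$ with

$$|\{t\in[-t_0,t_0]:\Phi_t(v)\in E'\}|\ge cL^{-3}.$$

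Along this arc the speed (34) varies by a factor of at most 2. It is at least $C_1\delta/4$, because one of $|v-v'|$, $|v-v''|$ is at least $D/2$ and both are at least $C_1\delta$. The curvature is at most $2/D\le2/(C_1\delta)$.

Take $C_1=\max\{2/t_0,\,2/\kappa_0\}$. Then the arc has length at least $\delta$ and curvature at most $\kappa_0/\delta$. It contains a subarc $\Gamma$ of length $\delta$ in which $E$ occupies a fraction at least $cL^{-3}$.

On the other hand, by (29) and $r_2\le\delta$, Lemma 4 applies to $\Gamma$ with $\mu=CL^{-6N-1}$. It bounds this fraction by $CL^{-3-1/(2N)}$. For small $\varepsilon$ this is a contradiction, and (31) is proved.

Finally, (30) and (31) give $n\ge L^{-C}W^{-1}\varepsilon^{-1}\delta^{1-k}$. In view of (28), this establishes (26) and completes the proof of Theorem 1. ∎
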